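# Budget-Balanced and Almost Efficient Redistribution on Large Networks with Random-Order Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-profit owner wants to give one item to the agent who values it most and to keep no money. She knows only her neighbours in a social network, and all other agents must be invited by their competitors. We show that the two goals are almost compatible. For every ε > 0 we give a randomized mechanism that is incentive compatible in expectation, is individually rational, and has payments summing to exactly zero in every outcome. If the valuations are assigned to the agents in uniformly random order, then on every directed network with at least n₀(ε) agents it gives the item to a highest-value agent with probability at least 1 − ε. It needs no knowledge of the network or the valuations, and may sometimes leave the item unallocated. We also show that the random order cannot be dropped, and that no single mechanism has an error that vanishes as the network grows.

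## 1 Introduction

When a public body or a charity allocates a resource, money serves only to find out who needs the resource most. Whatever the owner collects is lost to the people she wants to help. If all agents are known in advance, this loss can be made small. Redistribution mechanisms return most of the VCG revenue as rebates [1, 2, 7, 11]. Alternatively, one agent, called the *sink*, can be excluded from the auction and given its revenue [4, 5, 13]. A uniformly random sink balances the budget exactly and misallocates the item with probability at most $1/n$.

In a social network the owner reaches only her neighbours, and the other agents take part only if they are invited [10]. An agent can then remove competitors by staying silent. A sink can also manipulate the revenue through her invitations. Full efficiency is impossible without a deficit [14, 15], so the question is how much of the classical guarantee survives.

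Zhang, Zhao and Chen [15] introduced redistribution on networks. Their mechanism has no deficit and is at least as efficient as an auction among the owner's neighbours. On a line, however, it always gives the item to the first agent. They asked whether efficiency can be approximated on special networks, such as trees, given prior knowledge of the valuations. Gu et al. [6] showed how to add rebates to any revenue-monotone diffusion auction. Their framework keeps the allocation of that auction, and their proof that the surplus vanishes assumes that every agent controls a vanishing part of the network. Recently, X. Zhang et al. [16] gave a randomized non-deficit mechanism for valuations in $[0,1]$ with expected welfare at least $v_{\max}^2/2$. Its budget is balanced on lines but not in general. To our knowledge, no earlier mechanism leaves the agents a constant fraction of the optimal welfare on all large networks, even when the valuations are i.i.d. from an unknown distribution.

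We prove that almost all of it can be left to them. The terms below are defined in Section 2.

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is a randomized single-item mechanism that is incentive compatible in expectation, individually rational and exactly budget-balanced on all networks. Under random-order valuations it is $(1-\varepsilon)$-efficient on every network with at least $n_0=(1/\varepsilon)^{O(1/\varepsilon)}$ agents.*

In particular, on these networks, for i.i.d. valuations from any distribution, the agents' expected total utility is at least $(1-\varepsilon)\,\mathbb E[\max_i v_i]$. This answers the question of [15] for all large networks, without using the prior and with exact budget balance.

The construction has three parts. First, we design an almost efficient auction, using a combinatorial test that most agents pass but few agents on any chain can pass after cutting the chain. Second, we design another auction whose revenue covers a constant fraction of the first one's revenue on every profile and never falls when the owner gains neighbours. Third, we combine the two in a lottery over sinks. The second auction is run rarely, but often enough to make every sink invite all her neighbours.

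Several ingredients come from earlier work. Priority for cut-points, with prices set by the agents they cannot exclude, is due to Li et al. [10]; see also [17]. Threshold prices that fall with invitations are the standard route to truthfulness [9]. Gu et al. [6] connected revenue monotonicity with redistribution, and orders that an agent cannot influence before her own turn appear in [14, 16]. Our combinatorial test was suggested by dimension bounds for mean porous sets [8], although its proof is elementary.

Section 2 gives the model, and Section 3 shows that a fixed sink fails. Sections 4 and 5 present the two auctions. Section 6 proves Theorem 1 and two impossibility results, and Section 7 concludes.

## 2 Preliminaries

A *network* $G$ is a finite directed graph with a root $o$, the owner, and a set $V$ of $n$ agents reachable from $o$. Edges entering the root are ignored. Agent $i$ has a private valuation $v_i\ge0$ and a private set $r_i$ of out-neighbours. She reports a bid $b_i\ge 0$ and invites a set $\hat r_i\subseteq r_i$. The mechanism sees only the network generated by the invitations, together with the bids in it. It gives the item to at most one agent of that network and charges payments $p_i$. The winner's utility is $v_i-p_i$, and any other agent's utility is $-p_i$.

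**Definition 1.** A mechanism is *incentive compatible* (IC) if, for all reports of the others, reporting $(v_i,r_i)$ maximizes $i$'s expected utility. The expectation is over the mechanism's coins only.

**Definition 2.** A mechanism is *individually rational* (IR) if an agent who bids her valuation has non-negative utility in every outcome, whomever she invites.

**Definition 3.** A mechanism is *non-deficit* (ND) if $\sum_i p_i\ge0$, and *budget-balanced* (BB) if $\sum_i p_i=0$, for all reports and all outcomes of its coins.

**Definition 4.** A mechanism is *$\alpha$-efficient* on $G$ if the following holds for every list of $n$ non-negative numbers. When the numbers are assigned to the agents as valuations in uniformly random order and all reports are truthful, a highest-value agent wins with probability at least $\alpha$.

Definition 4 covers i.i.d. valuations, by conditioning on the list. Only this definition uses the random order.

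We use the following notation.

- Agent $a$ is an *ancestor* of agent $c\neq a$, and $c$ is a *descendant* of $a$, if every path from $o$ to $c$ passes through $a$. This relation defines the dominator tree, rooted at $o$.
- $V_a$ consists of $a$ and her descendants. We put $n_a=|V_a|$ and $m_a=n-n_a$. For the root, $V_o$ is the set of all nodes and $n_o=n+1$.
- For $T\subseteq\hat r_c$, the *cut* $G[c,T]$ is the network generated when $c$ invites only $T$.
- $G^z$ is the network with root $z$ consisting of everything reachable from $z$.

We need three standard facts, which follow by splitting a simple path at an ancestor.

- **(D1)** The ancestors of $c$ do not depend on her report. Neither does the set of nodes outside $V_a$, when $a$ is $c$ or an ancestor of $c$.
- **(D2)** If $z$ is an ancestor of $c$, then the ancestors of $c$ in $G^z$ are her ancestors in $G$ that lie below $z$, in the same order.
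- **(D3)** If a cut of $a$ contains a descendant $a'$ of $a$, it contains all of $V_{a'}$.

Our mechanisms break ties between bids by independent continuous random tags. Bids are therefore strictly ordered, and under Definition 4 their ranking is uniformly random. Every price below is either a bid, compared using its tag, or the maximum of an empty set of bids, which equals $0$ and ranks below all bids. The incentive arguments hold for any fixed tags.

## 3 Sink Mechanism in Social Networks

We first consider the classical way to balance the budget.

> **Sink Mechanism**
> 1. Choose a sink and ignore her bid.
> 2. Run an auction with non-negative payments among the other agents.
> 3. Give all payments to the sink.

If the sink is uniform among the participants, each new participant lowers an agent's chance of being the sink. The natural repair is to fix a neighbour of the owner as the sink. This fails whichever auction is used.

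**Proposition 1.** *Suppose that the owner's only neighbour $a$ is always the sink. If the mechanism is IC, IR and $(1-\varepsilon)$-efficient on all sufficiently large networks of this form, then $\varepsilon\ge1/4$.*

*Proof.* Fix a small $\gamma>0$ and a large $k$. In $G_1$, agent $a$ has $k$ leaf neighbours. By efficiency for the list $(\gamma,0,\dots,0)$, some leaf $c$ wins with probability at least $1-\varepsilon$ when she bids $\gamma$ and the others bid $0$.

In $G_2$, the only neighbour of $a$ is $c$, and $c$ has $k$ new leaf neighbours. Assign the list $(1,1,\frac12,\dots,\frac12)$ in random order. By Myerson's payment identity [12], a bidder of value $1$ pays $x(1)-\int_0^1x(s)\,ds$ in expectation, where $x(s)$ is her winning probability at bid $s$. On average, the two agents of value $1$ win with total probability at least $1-\varepsilon$. Either of them would win with probability at most $\varepsilon$ at a bid $s<1$. So the expected revenue is at least $1-3\varepsilon$. Revenue never exceeds $1$, so some assignment with both ones on the new leaves gives revenue at least $1-3\varepsilon-4/k$.

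Use this assignment in $G_1\cup G_2$, and give the other leaves of $G_1$ value $0$. Agent $c$ can invite nobody and bid $\gamma$, so her expected utility $u$ is at least $(1-\varepsilon)(\frac12-\gamma)$. If she wins with probability $x$, then $u\le x/2$. The revenue is therefore at most
$$\tfrac x2+(1-x)-u\le1-2u\le\varepsilon+2\gamma .$$
The sink can produce $G_2$ by inviting only $c$. Hence $\varepsilon+2\gamma\ge1-3\varepsilon-4/k$. Let $\gamma\to0$ and $k\to\infty$. ∎

## 4 Anchored Auction

An agent who could buy cheaply by withholding invitations must be at least as well off when she invites everyone. We let her keep the cheap price. The task is to make such options rare along every chain of ancestors, while allowing almost every agent to win when her bid is the highest.

Define the non-increasing function
$$g(x)=\begin{cases}\frac65\,x^{-1/6}&\text{if }0<x\le\frac12,\\[2pt] 1&\text{if }\frac12<x\le 1.\end{cases}$$
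For positive integers $s_0>\dots>s_k$, put
$$\Phi(s_0,\dots,s_k)=s_k^{1/6}\prod_{j<k}g(s_{j+1}/s_j).$$
Call the sequence *good* if $\Phi(s_0,\dots,s_k)\ge s_0^{1/12}$.

**Definition 5.** Let $a_0,\dots,a_k=c$ be the path from the root to $c$ in the dominator tree of a network. Agent $c$ is *eligible* in that network if $(n_{a_0}-t,\dots,n_{a_k}-t)$ is good for some integer $0\le t<n_c$.

By (D1), a cut by $c$ subtracts the same number from all these sizes. So an eligible agent remains eligible when she invites more neighbours.

The auction uses the following notions.

- $q(c,T)$ is the highest bid in $G[c,T]$ other than $b_c$. Thus $q_0(c):=q(c,\emptyset)$ is the highest bid outside $V_c$.
- Agent $c$ is a *leader* if $b_c>q_0(c)$. Of two leaders, the higher bidder must be a descendant of the lower. So the leaders form a chain with increasing bids, ending at the highest bidder. The words "first" and "earlier" refer to this chain.
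- The *anchor* of $c$ is her nearest ancestor who is a leader, or $o$ if there is none.
- The price $q(c,T)$ is *admissible* if $q(c,T)>q_0(c)$, or if $c$ is eligible in $G[c,T]^z$, where $z$ is her anchor. Let $Q(c)$ be the set of admissible prices over all $T\subseteq\hat r_c$.
- Agent $c$ is a *claimant* if $b_c$ exceeds some price in $Q(c)$. Every claimant is a leader.

> **Anchored Auction $\mathcal A$** (with an integer parameter $K\ge2$)
>
> Sell the item to the first claimant $c$ with $m_c\ge K$, at price $\min Q(c)$. If there is no such claimant, do not sell.

For example, consider a line in which $G^z$ has $s$ nodes. An agent $c$ with anchor $z$ is eligible in $G^z$ whenever $n_c\ge\sqrt s$. If she cuts the line, $\Phi$ drops to $g(1/2)$, and she is eligible only if she is within 34 steps of $z$. We measure eligibility from the anchor so that it does not depend on the owner's neighbours once an earlier leader exists. Section 5 relies on this.

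The auction runs in polynomial time. A simple path uses at most one edge leaving $c$, so the agents of $G[c,T\cup T']$ are those of $G[c,T]$ together with those of $G[c,T']$. It therefore suffices to inspect the singleton sets $T$ and the largest $T$ with price $q_0(c)$.

### 4.1 Properties of Eligibility

**Lemma 1.** *In a network with $s$ nodes, at most $\frac65s^{11/12}$ agents are ineligible.*

*Proof.* For $c\in V_a$, let $\Phi_a(c)$ be the value of $\Phi$ on the sizes along the tree path from $a$ to $c$. Put $W(a)=\sum_{c\in V_a}1/\Phi_a(c)$. We prove $W(a)\le\frac65n_a^{5/6}$ by induction from the leaves. We have
$$W(a)=n_a^{-1/6}+\sum_{e\text{ child of }a}\frac{W(e)}{g(n_e/n_a)} .$$
A child with $n_e\le n_a/2$ contributes at most $n_e\,n_a^{-1/6}$. At most one child is larger. Let $x$ be its size, or $0$ if there is none. Then
$$W(a)\le(n_a-x)\,n_a^{-1/6}+\tfrac65x^{5/6}\le\int_0^{n_a}t^{-1/6}dt=\tfrac65n_a^{5/6}.$$
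Each ineligible agent contributes more than $s^{-1/12}$ to $W$ at the root, which gives the bound. ∎

**Lemma 2.** *Let $a_0,\dots,a_d$ be a path from the root in the dominator tree, and let $x_k$ be the number of nodes outside $V_{a_k}$. Fix $Y\ge1$. Let $I$ be the set of indices $1\le k<d$ such that $x_{k+1}\le Y$ and $a_k$ is eligible in some cut of hers that omits $a_{k+1}$. Then $|I|\le4Y^{11/12}$.*

*Proof.* A cut omitting $a_{k+1}$ has at most $x_{k+1}$ nodes. So for each $k\in I$ there is an integer $y_k\in(x_k,x_{k+1}]$ such that $(y_k-x_0,\dots,y_k-x_k)$ is good. Note that $x_0=0$. For $j\le k$, put $\varphi_j(k)=\Phi(y_k-x_j,\dots,y_k-x_k)$. We claim that for all $0\le j\le d$ and $X\ge0$,
$$\sum_{k\in I:\ k\ge j,\ y_k-x_j\le X}\varphi_j(k)\le3X. \tag{1}$$

We use the following observation. Suppose that non-negative weights $\omega_k$ at points $t_k>0$ have total at most $3X$ on every interval $(0,X]$. Then every non-negative, non-increasing function $\psi$ satisfies
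$$\sum_{t_k\le X}\omega_k\,\psi(t_k)\le3\int_0^X\psi(t)\,dt. \tag{2}$$
Indeed, the superlevel sets of $\psi$ are intervals starting at $0$, and we can integrate over the level.

We prove (1) by downward induction on $j$. The sum is empty for $j=d$. For $j<d$, let $J=x_{j+1}-x_j$. The term $k=j$, if present, is at most $y_j-x_j\le\min(X,J)$. If $X\le J$, there is no other term.

Suppose $X>J$. For $k>j$ we have $\varphi_j(k)=\psi(y_k-x_{j+1})\,\varphi_{j+1}(k)$, where $\psi(t)=g\big(t/(t+J)\big)$. The function $\psi$ is non-increasing and equals $1$ for $t>J$. Moreover,
$$\int_0^J\psi\le\frac65\int_0^J(2J/t)^{1/6}dt=\frac{36}{25}\,2^{1/6}J<\frac53J .$$
By the induction hypothesis and (2), the terms with $k>j$ sum to at most $3\int_0^{X-J}\psi\le3(X-J)+2J$. Adding the term $k=j$ proves (1).

Finally, goodness says that $\varphi_0(k)\,y_k^{-1/12}\ge1$. Hence (1) and (2) give $|I|\le3\int_0^Yt^{-1/12}dt\le4Y^{11/12}$. ∎

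### 4.2 Properties of the Anchored Auction

**Lemma 3.** *Fix the reports of all agents other than $c$.*

*(i) The values $q_0(c)$ and $m_c$, and the set of ancestors of $c$ who are leaders, do not depend on her report. The set $Q(c)$ does not depend on her bid and can only grow with $\hat r_c$.*

*(ii) For each ancestor $a$ of $c$, the set $\{q\in Q(a):q<b_a\}$ is the same for all reports that make $c$ a leader.*

*Proof.* The first sentence of (i) follows from (D1). So the anchor of $c$ is fixed, and the price and admissibility of each $T$ do not depend on her report. This gives the second sentence.

For (ii), a leader $c$ has $b_c>b_a$, so every cut of $a$ with price below $b_a$ omits $c$. The report of $c$ affects neither which cuts of $a$ omit her nor what those cuts contain. By (D1), it does not affect $q_0(a)$ or the anchor of $a$ either. ∎

**Theorem 2.** *The anchored auction is IC and IR.*

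*Proof.* Agent $c$ wins exactly when $b_c>\min Q(c)$, $m_c\ge K$, and no ancestor $a$ with $m_a\ge K$ is a claimant. Here $\min\emptyset=\infty$. The first condition makes her a leader. By Lemma 3, the other two conditions have the same truth value for all reports that satisfy the first. So either she can never win, or she faces the take-it-or-leave-it price $\min Q(c)$. This price is independent of her bid and is lowest when she invites everyone. Losers pay nothing. ∎

**Theorem 3.** *On every network with $n\ge K^2$ agents, if the ranking of the bids is uniformly random, the anchored auction sells to the highest bidder with probability $1-O(K^{-1/12}\log K)$. The implied constant is absolute.*

*Proof.* Let $h$ be the highest bidder, and let $o=a_0,a_1,\dots,a_d=h$ be her path in the dominator tree. Put $\mu_0=1$ and $\mu_k=m_{a_k}+1$ for $k\ge1$, so that $\mu_1<\dots<\mu_d$.

Given $h$, the ranking of the other agents is uniform. For $1\le k<d$, agent $a_k$ is a leader exactly when she is the best of the $\mu_k$ agents in $(V\setminus V_{a_k})\cup\{a_k\}$. This has probability $1/\mu_k$, whatever the ranking within $V\setminus V_{a_k}$. These events are therefore independent.

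If $h$ does not win, one of the following four events occurs.

*Event 1: $m_h<K$.* Agents with $m_c<K$ have $n_c>n/2$. They lie on one chain and have distinct values $m_c$, so there are at most $K$ of them. The probability is at most $K/n\le1/K$.

*Event 2: $h$ is not a claimant.* Then $h$ is ineligible in $G^z$, where $z$ is her anchor. By Lemma 1, each $G^z$ has at most $\frac65(n+1)^{11/12}$ ineligible agents. For an agent $z$ and a given descendant of $z$, the probability that this descendant is $h$ and that $z$ is a leader is $1/(n(m_z+1))$. Including the case $z=o$, the probability of the event is at most
$$\frac{6(n+1)^{11/12}}{5n}\Big(1+\sum_{z\in V}\frac1{m_z+1}\Big).$$
The agents with $n_z>n/2$ form a chain and contribute at most $1+\ln n$ to the sum. The others contribute at most $2$. The bound is thus $O(n^{-1/12}\log n)=O(K^{-1/12}\log K)$.

In the remaining cases, some $a_k$ with $1\le k<d$ and $\mu_k>K$ is a claimant. We condition on $h$. A cut of $a_k$ with price below her bid omits $h$, so by (D3) it omits $a_{k+1}$.

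*Event 3: such an $a_k$ has a price strictly between $q_0(a_k)$ and her bid.* This price is a bid from outside $V_{a_{k+1}}$. Consider the ranking of the $\mu_{k+1}-1$ agents outside $V_{a_{k+1}}$. In it, $a_k$ is above the best agent outside $V_{a_k}$, but not immediately above. This has probability
$$\frac1{\mu_k}-\frac1{\mu_{k+1}-1}\le\frac1{\mu_k}-\frac1{\mu_{k+1}} .$$
The sum over $k$ telescopes to at most $1/K$.

*Event 4: such an $a_k$ is a leader and $q_0(a_k)$ is admissible.* Her anchor is $a_j$ for some $j<k$. Let $I_j$ be the set of indices $j<k<d$ for which $a_k$ is eligible in a cut of $G^{a_j}$, made by her, that omits $a_{k+1}$. Given $h$, these sets do not depend on the bids. By independence, the probability of the event is at most
$$\sum_{j}\ \sum_{k\in I_j,\ \mu_k>K}\frac1{\mu_j\mu_k}. \tag{3}$$

By (D2), $a_j,\dots,a_d$ is a path in the dominator tree of $G^{a_j}$. A node reachable from $a_j$ without $a_{k+1}$ is also reachable from $o$ without $a_{k+1}$, so there are at most $\mu_{k+1}$ such nodes. Among the indices $k\in I_j$ with $\mu_k\le Y$, all but the largest have $\mu_{k+1}\le Y$. By Lemma 2 there are at most $4Y^{11/12}+1$ of these indices.

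Also, $\sum_{j:\mu_j\le Y}1/\mu_j\le2+\ln Y$. So the terms of (3) with $Y/2<\mu_k\le Y$ contribute at most
$$(2+\ln Y)(4Y^{11/12}+1)\cdot\frac2Y .$$
Summing over $Y=2K,4K,8K,\dots$ gives $O(K^{-1/12}\log K)$. ∎

## 5 Cover Auction

The revenue of $\mathcal A$ can fall when the owner gains neighbours. For instance, a new highest bidder may be ineligible. We now build an auction that has no such drops and always earns a fixed fraction of the revenue of $\mathcal A$.

- For $x>0$, let $\ell(x)$ be the largest number $2^j\le x$ with $j\in\mathbb Z$. Let $\ell(0)=0$.
- Let $f$ be the first leader, and put $\beta=q_0(f)$ and $\lambda=\ell(\beta)$.
- A price $q$ is *high* if $\ell(q)>\lambda$.
- A *premium claimant* is an agent whose bid exceeds one of her high admissible prices. Her *premium price* is her lowest high admissible price.

> **Cover Auction $\mathcal C$**
>
> Choose one of $\kappa=5(K+1)$ slots uniformly at random.
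> 1. In each of the $4(K+1)$ *base slots*, sell to $f$ at price $\beta$ with probability $\lambda/\beta$. If $\beta=0$, do not sell.
> 2. In *premium slot* $j$, for $1\le j\le K+1$, sell to the $j$-th premium claimant, if there is one, at her premium price.

The probability $\lambda/\beta$ is a standard subsampling device, used for example in [3]. It makes the base revenue rise in jumps, and each jump pays for the premium sales that disappear with it.

Write $R_{\mathcal A}(G)$ and $R_{\mathcal C}(G)$ for the expected revenues at fixed bids and tags. Both are $0$ if there are no agents. Otherwise,
$$\kappa R_{\mathcal C}(G)=4(K+1)\lambda+\text{the sum of the premium prices of the first }K+1\text{ premium claimants}. \tag{4}$$

**Theorem 4.** *The cover auction has the following properties.*

*(a) It is IC and IR.*

*(b) $\kappa R_{\mathcal C}(G)\ge R_{\mathcal A}(G)$ for every network and all bids.*

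*(c) If $G'$ is generated from the same reports as $G$ but with a larger neighbour set for the owner, then $R_{\mathcal C}(G')\ge R_{\mathcal C}(G)$.*

*Proof.* (a) Fix a slot, an agent $c$ and the other reports. In a base slot, $c$ can win only if none of her ancestors is a leader, which she cannot influence. In that case she is offered the fixed price $q_0(c)$ with a fixed probability.

Now take premium slot $j$. By Lemma 3, all reports that make $c$ a leader give the same $\lambda$ and the same premium claimants among her ancestors. If their number is not $j-1$, she cannot win. Otherwise she is offered her lowest admissible price that is high for this $\lambda$. That price is independent of her bid and is lowest when she invites everyone.

(b) Suppose that $\mathcal A$ sells to $c$ at price $q$. If $q$ is not high, then $q\le2\lambda$, and the first term of (4) suffices. If $q$ is high, it is the premium price of $c$. Every earlier premium claimant $a$ is a claimant that $\mathcal A$ skipped, so $m_a<K$. These values $m_a$ are distinct, so there are at most $K$ such agents, and $q$ appears in (4).

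(c) We may assume that $G$ has agents. Call them *old*, and use primes for objects of $G'$. Everything reachable from an old agent is old. If $f'$ is not old, then all old agents lie outside $V'_{f'}$, so all old bids and $\beta$ are at most $\beta'$.

Suppose that $f'$ is old. Then $V'_{f'}\subseteq V_{f'}$. Hence $f'$ is a leader in $G$, and $\beta\le q_0(f')\le\beta'$. We claim that
$$Q(c)\text{ and }Q'(c)\text{ have the same elements above }\beta',\quad\text{for every }c\in V'_{f'}. \tag{5}$$

To see this, fix $c\in V'_{f'}$ and $T\subseteq \hat r_c$. A path from the owner in $G'[c,T]$ either avoids $f'$, and then ends outside $V'_{f'}$, or continues from $f'$ inside $G[c,T]$. Conversely, every agent outside $V'_{f'}$ is reachable without $f'$, and hence without $c$. So the agents of $G'[c,T]$ are those of $G[c,T]$ together with $V'\setminus V'_{f'}$. Thus
$$q'(c,T)=\max\{q(c,T),\beta'\}.$$

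For $c=f'$, the prices above $\beta'$ therefore agree. They are admissible in both networks because they exceed $q_0(f')$ and $q_0'(f')$.

For $c\ne f'$, we have $q(c,T)\ge b_{f'}>\beta'$, so all prices agree. In particular, the same members of $V'_{f'}$ are leaders in both networks. By (D2), the ancestors of $c$ below $f'$ also agree. Hence $c$ has the same anchor $z$ in both networks, namely $f'$ or an agent below her. Since $z$ is old, $G[c,T]^z=G'[c,T]^z$. So $Q(c)=Q'(c)$, which proves (5).

In both cases $\lambda\le\lambda'$. A price that is high in $G'$ is thus high in $G$ and exceeds $\beta'$. Consider a premium price $q$, belonging to an agent $c$, that appears in (4) for $G$.

If $q$ is high in $G'$, then $b_c>q>\beta'$, so $f'$ is old and $c\in V'_{f'}$. By (5), $q$ is also the premium price of $c$ in $G'$. Every premium claimant of $G'$ is a leader and so lies in $V'_{f'}$. By (5), she is a premium claimant of $G$ too. Premium claimants are ordered by their bids, so $c$ is still among the first $K+1$. Hence $q$ appears in (4) for $G'$.

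Every other such $q$ satisfies $\lambda<\ell(q)\le\lambda'$. If there is one, then $\lambda\le\lambda'/2$. These prices then total at most
$$(K+1)\cdot2\lambda'\le4(K+1)(\lambda'-\lambda),$$
which is the increase in the first term of (4). ∎

## 6 Redistribution Mechanism in Graphs

We now combine the two auctions. Put $\delta=\varepsilon/5$. By Theorem 3, we can choose $K=O(\delta^{-13})$ so that $\mathcal A$ fails with probability at most $\delta$ on networks with at least $K^2$ agents. Set
$$\kappa=5(K+1),\qquad D=\lceil1/\delta\rceil,\qquad L=1+\kappa/\delta,\qquad w_d=\frac{\delta}{\kappa}\,L^{d-D}\quad(0\le d\le D).$$

A *ticket* consists of an auction, a network on which to run it, and a sink outside that network. The mechanism issues weighted tickets and then draws one.

> **Algorithm 1: Ladder Redistribution Mechanism (LRM)**
>
> 1. Let the frontier $F$ be the owner's neighbour set, and let $\rho=1$. The weight of each ticket is deducted from $\rho$ when it is issued.
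> 2. For $t=1,2,\dots$, as long as $F\neq\emptyset$ and $\rho\ge\delta$:
>    - (a) Let $e_t$ be the first member of $F$ in a fixed order of names. Her new neighbours are $N_t=\hat r_{e_t}\setminus(F\cup\{e_1,\dots,e_{t-1}\})$. Replace $F$ by $(F\setminus\{e_t\})\cup N_t$, and let $d=\min(|N_t|,D)$.
>    - (b) Form $G_t$ by deleting $e_1,\dots,e_t$ and making $F$ the owner's neighbour set.
>    - (c) Issue $(\mathcal C,G_t,e_t)$ with weight $\kappa w_d$.
>    - (d) If $d<D$, issue $(\mathcal A,G_t,e_t)$ with weight $w_{d+1}-w_d$.
>    - (e) If $d=D$, divide all remaining weight equally among the tickets $(\mathcal A,G_t-i,i)$ for $i\in N_t$. Here $G_t-i$ is the part of $G_t$ reachable without $i$.
> 3. Draw a ticket with probability equal to its weight. With the remaining probability $\rho$, do nothing.
> 4. Run the ticket's auction on its network. The winner, if any, receives the item and pays her price to the ticket's sink.

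Intuitively, each new neighbour moves a sink one rung up the ladder $w_0<w_1<\dots<w_D$. Her cover ticket on a higher rung is worth at least as much as both tickets on any lower rung. Yet on each rung below the top, almost all the weight goes to the efficient auction. An agent on the top rung has many new neighbours, and a random one of them can be removed at little cost and made the sink.

For example, on a long line every round has $d=1$, so the first few agents are equally likely to be the sink. If instead the owner's only neighbour is the centre of a large star, the centre receives the revenue of $\mathcal C$ with probability $\delta$. Otherwise a random leaf receives the revenue of $\mathcal A$.

The lottery is well defined. A round with $d<D$ uses weight $(\kappa+L-1)w_d\le\kappa Lw_{D-1}=\delta$. A round with $d=D$ uses weight $\delta$ before step (e). So $\rho$ never becomes negative. For fixed $\varepsilon$, the running time is polynomial.

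### 6.1 Properties of LRM

**Theorem 5.** *LRM is IR and BB.*

*Proof.* The only transfer goes from the winner to the sink. It is non-negative and at most the winner's bid. ∎

**Theorem 6.** *LRM is IC.*

*Proof.* Fix an agent $c$, the other reports and the tags. Her expected utility is a weighted sum over tickets. We split the tickets into three groups and show that the truthful report maximizes the contribution of each.

*Tickets issued before $c$ is selected as some $e_t$.* This group contains all tickets if she is never selected. The loop does not use her report to set weights or frontiers until she is selected. So she cannot influence these tickets' weights, sinks, deleted agents or owner's neighbour sets. In such a ticket she is absent, or a bidder, or the sink $i$ of step (e). As a bidder, she does best by reporting truthfully, by Theorems 2 and 4(a). As the sink $i$, she receives the revenue on $G_t-i$, which does not depend on her report.

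*Tickets of steps (c) and (d) in the round with $e_t=c$.* Her report matters only through her set $N$ of new neighbours. Write $G(N)$ for the resulting network $G_t$ and $U(N)$ for her expected receipts. Then
$$U(N)=\begin{cases}\kappa w_d\,R_{\mathcal C}(G(N))+(w_{d+1}-w_d)\,R_{\mathcal A}(G(N))&\text{if }d=|N|<D,\\[2pt] \kappa w_D\,R_{\mathcal C}(G(N))&\text{if }|N|\ge D.\end{cases}$$
Let $N$ be her true set and let $N'\subsetneq N$. By Theorem 4(c), $R_{\mathcal C}(G(N'))\le R_{\mathcal C}(G(N))$. This gives $U(N')\le U(N)$ when $|N'|\ge D$. When $d'=|N'|<D$, Theorem 4(b) gives
$$U(N')\le\kappa w_{d'+1}\,R_{\mathcal C}(G(N'))\le\kappa w_{\min(|N|,D)}\,R_{\mathcal C}(G(N))\le U(N).$$

*All later tickets.* She is neither a bidder nor the sink, so they contribute nothing. ∎

**Theorem 7.** *LRM is $(1-\varepsilon)$-efficient on every network with $n\ge n_0:=\max(L^D/\delta^2,\ K^2/\delta)$ agents.*

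*Proof.* Each round uses weight at least $\kappa w_0=\delta L^{-D}$. So there are at most $L^D/\delta\le\delta n$ rounds. Every neighbour of the owner or of a selected agent is either selected or in $F$. Hence $G_t$ contains all $n-t$ unselected agents, and the frontier never becomes empty.

In a round with $d<D$, the $\mathcal C$-ticket has $\kappa/(L-1)=\delta$ times the weight of the $\mathcal A$-ticket. These $\mathcal C$-tickets therefore have total weight at most $\delta$. The loop ends either with unused weight below $\delta$, or with one more $\mathcal C$-ticket of weight $\delta$ and no unused weight. So the $\mathcal A$-tickets have total weight at least $1-2\delta$.

The tickets' networks and weights do not depend on the valuations. Consider an $\mathcal A$-ticket whose network has $n'$ agents. It contains the overall highest bidder with probability $n'/n$, independently of the ranking within it. If $n'\ge K^2$, that bidder wins with probability at least $(1-\delta)n'/n\ge n'/n-\delta$. If $n'<K^2$, the bound $n'/n-\delta$ is negative and holds trivially.

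Tickets from step (d) have $n'/n\ge1-\delta$. In step (e), all members of $N_t$ are neighbours of the owner in $G_t$, so their sets $V_i$ in $G_t$ are disjoint. The average size of these sets is at most $n/D\le\delta n$. Hence the average of $n'/n$ over these equally weighted tickets is at least $1-2\delta$.

Altogether, the highest bidder wins with probability at least $(1-2\delta)(1-3\delta)\ge1-\varepsilon$. ∎

Since $L=O(\varepsilon^{-14})$ and $D=O(1/\varepsilon)$, we have $n_0=(1/\varepsilon)^{O(1/\varepsilon)}$. Theorems 5, 6 and 7 together prove Theorem 1.

### 6.2 Efficiency Impossibility

Theorem 1 assumes a random order and fixes $\varepsilon$ before the network is seen. Neither restriction can simply be removed, even if the owner may keep money.

**Proposition 2.** *No IC, IR and ND mechanism has either of the following properties.*

*(a) On all sufficiently large networks and for every valuation profile, a highest-value agent wins with probability at least $9/10$.*

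*(b) It is $(1-\varepsilon_n)$-efficient on all networks with $n$ agents, where $\varepsilon_n\to0$.*

*Proof.* Suppose that (a) or (b) holds. Start from the owner $c_0=o$ alone. For $j=1,2,3$, form $H_j$ by giving $c_{j-1}$ many new leaf neighbours. Apply the assumption to the list $(\frac1{20},0,\dots,0)$. If the new leaves are numerous enough, one of them, $c_j$, wins in $H_j$ with probability at least $9/10$ when she bids $\frac1{20}$ and all others bid $0$.

Form $H_4$ by giving $c_3$ another $k$ leaves. Suppose that $c_j$ has value $\frac12$ and all other agents of $H_3$ have value $0$. Whatever the last $k$ leaves bid, she can invite nobody and bid $\frac1{20}$. By IC and IR, her truthful expected utility in $H_4$ is at least $\frac9{10}(\frac12-\frac1{20})>0.4$.

If she wins with probability $x_j$ at this profile, her expected net receipts are at least $0.4-x_j/2$. With value $0$ she could obtain the same receipts by bidding $\frac12$. So when all agents of $H_3$ have value $0$, each $c_j$ has expected utility at least $0.4-x_j/2$. If all values are at most $1$, IR and ND bound the sum of these three utilities by $1$. Hence
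$$x_1+x_2+x_3\ge0.4 \tag{6}$$
for all values in $[0,1]$ of the last $k$ leaves.

Under (a), give these leaves value $1$. Then each $x_j\le0.1$, contradicting (6).

Under (b), draw all values independently and uniformly from $\{0,\frac12,1\}$, and let $k\to\infty$. The probability that an agent of value $\frac12$ wins tends to $0$. Each of the three profiles on $H_3$ used above has a fixed positive probability. So the expectation of each $x_j$ over the last $k$ leaves tends to $0$, again contradicting (6). ∎

## 7 Conclusion

We studied the allocation of one item by an owner who depends on invitations and wants to keep no money. With random-order valuations, almost the full guarantee of the classical random sink can be recovered on every sufficiently large directed network. The mechanism is incentive compatible in expectation and individually rational. Every outcome involves at most one transfer, from the winner to another agent.

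Several questions remain. Our threshold $n_0$ is exponential in $1/\varepsilon$ and far too large for practical use, and we do not know whether a polynomial threshold is possible. We also do not know whether a deterministic or universally truthful mechanism can give the same guarantee. Finally, the incentive argument for the ladder uses only the truthfulness of the two auctions and the revenue inequalities of Theorem 4. Constructing such a pair of auctions for several items would be the main step towards extending the result.
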